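# Unknown Input Observers under Convex Input Constraints: The Rank Condition Is Needed Only on the Recession Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact state estimation with unknown inputs usually rests on a rank condition or on an input bound. We determine what is needed when the input of a linear time-invariant plant is only known to lie in a closed convex set with nonempty interior. On any connected network, including a single node, a finite-dimensional nonlinear time-varying observer exists if and only if the plant is jointly strongly detectable and the rank condition holds on the cone of recession directions unknown to all nodes. One observer, independent of the set, works in all these cases. It uses barrier terms and unbounded gains, and it assumes exact measurements. In particular, the rank condition can fail for nonnegative unbounded inputs without preventing estimation. We also give necessary and sufficient conditions for observers without barriers and for observers with a uniform noise bound, and we show that the three conditions differ. For polyhedral sets and jointly strongly detectable plants, we identify every linear function of the state that can be estimated.

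## I. Introduction

A linear unknown input observer (UIO) for arbitrary inputs exists exactly when the plant is strongly detectable and satisfies a rank condition [2], [3]. For bounded inputs, sliding mode differentiators [4] make the rank condition unnecessary [5], [6]. Known time-varying bounds can also be used [7].

The early distributed UIOs impose the rank condition at every node [8], [9]. In [10] it is traded for an input bound, and [11] gives a necessary and sufficient condition for one observer structure. Recent distributed differentiators also assume bounds [12]. Zhao, Yang, Li and Chen [1] combine both mechanisms in one network: each node either satisfies the rank condition or has bounded unknown inputs. They also express the centralized condition geometrically, as $\mathscr W_g^*\cap\operatorname{Ker}C=0$, and consider estimating part of the state.

The alternative in [1] raises a question that, to our knowledge, has not been studied: *exactly which prior knowledge of the input can replace the rank condition?* Inflows and contact forces, for instance, have a known sign but no natural bound.

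We answer this for closed convex input sets with nonempty interior, on connected networks. The contributions are as follows.

1. A UIO exists if and only if joint strong detectability and a cone version of the rank condition hold. The observer need not know the set (Theorem 1).
2. If barrier terms are forbidden, the cone is replaced by its span and the condition must hold at each node (Theorem 2). If a uniform noise bound is required, a possibly larger subspace takes its place (Theorem 3).
3. For polyhedral sets and jointly strongly detectable plants, an inequality on the real axis decides which part of the state can be estimated (Theorem 4).

Necessity is proved for general nonlinear observers, with no prescribed structure. For one node with arbitrary or bounded inputs, Theorems 1–3 reduce to the known conditions. The new phenomena occur between these extremes. Our nodes exchange more than the state estimates exchanged in [1], and the constructions for Theorems 1, 2 and 4 use unbounded gains and exact data.

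We borrow funnel tracking [13], [14], Jacobi's representation of least squares as an average of interpolants (see [15]), and linear programming over rational functions [18]. The recombination of a quotient estimate with the output in Theorem 2 follows [1].

Section II collects preliminaries and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, vertical stacking is $\operatorname{col}$, and $\partial=d/dt$. Positive constants denoted by $c$ may change from line to line. For nonnegative locally integrable functions on $[0,\infty)$, we write $f\preceq g$ if $\max(f-g,0)$ is integrable. This relation is transitive and is preserved by addition.

### B. Convex Geometry

Let $\Omega\subseteq\mathbb R^m$ be closed and convex with nonempty interior. Its recession cone is
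$$\Omega_\infty=\{v:\Omega+v\subseteq\Omega\}.$$
If $v_j\in\Omega$ and $|v_j|\to\infty$, every limit point of $v_j/|v_j|$ lies in $\Omega_\infty$ [16, §8]. We call such a point a limit direction.

Put $\mathscr L=\Omega_\infty\cap(-\Omega_\infty)$ and $\rho(v)=\operatorname{dist}(v,\mathscr L)$. Let $\mathscr G$ be the recession cone of the closure of $\Omega-\Omega$. By symmetry, $\mathscr G$ is a subspace.

**Lemma 1.** Let $T,D,Q$ be matrices with $m$ columns.

(i) If $\Omega_\infty\cap\operatorname{Ker}T=0$, then $|v|\le c(1+|Tv|)$ on $\Omega$.

(ii) There is $a\in\mathbb R^m$ such that $\rho(v)\le c+a^\top v$ on $\Omega$.

(iii) If $Q$ vanishes on $\Omega_\infty\cap\operatorname{Ker}D$, there is a smooth positive increasing function $\Gamma$ such that
$$|Qv|\le e^{-\theta}\rho(v)+\Gamma(\theta)(1+|Dv|),\qquad v\in\Omega,\ \theta\ge0.$$

(iv) $\mathscr G\subseteq\Omega-\Omega$, and $\operatorname{dist}(\cdot,\mathscr G)$ is bounded on $\Omega$.

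*Proof.* (i) Points $v_j\in\Omega$ with $|v_j|>j(1+|Tv_j|)$ would have a limit direction in $\operatorname{Ker}T$.

(ii) We have $\Omega=\mathscr L+(\Omega\cap\mathscr L^\perp)$. The closed cone $\Omega_\infty\cap\mathscr L^\perp$ is pointed, so some $a\in\mathscr L^\perp$ satisfies $a^\top v\ge2|v|$ on it. If $|v|-a^\top v$ were unbounded above on $\Omega\cap\mathscr L^\perp$, a limit direction would violate this inequality.

(iii) Fix $\theta$. The set $\Omega$ and all terms of the inequality are invariant under translation by $\mathscr L_0=\mathscr L\cap\operatorname{Ker}D$. If no constant $\Gamma(\theta)$ works, there are $v_j\in\Omega\cap\mathscr L_0^\perp$ with
$$|Qv_j|>e^{-\theta}\rho(v_j)+j(1+|Dv_j|).$$
A limit direction $v$ satisfies $Dv=0$, hence $Qv=0$, hence $\rho(v)=0$. So the unit vector $v$ lies in both $\mathscr L_0$ and $\mathscr L_0^\perp$, a contradiction. The least valid nonnegative constant is nondecreasing in $\theta$, and therefore has a smooth increasing majorant.

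(iv) The origin is interior to $\Omega-\Omega$. For $v\in\mathscr G$, the point $2v$ lies in the closure of this set, so $v$ lies in its interior. The section of the closure by $\mathscr G^\perp$ has no nonzero recession direction and is thus bounded. This gives the second claim. ∎

## III. Problem Statement

Consider the plant
$$\dot x=Ax+Bu,\qquad y_i=C_ix,\qquad u_i=D_iu,\qquad i=1,\dots,N,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $B$ has full column rank. Node $i$ measures $w_i=\operatorname{col}(y_i,u_i)$. Write $C=\operatorname{col}(C_i)$, $D=\operatorname{col}(D_i)$ and $y=Cx$. The unknown input channel $\operatorname{Im}\bar B_i$ of [1] is $B\operatorname{Ker}D_i$, and the local rank condition reads $B\operatorname{Ker}D_i\cap\operatorname{Ker}C_i=0$.

The following assumptions hold throughout.

**Assumption 1.** The communication graph is undirected and connected. The centralized case $N=1$ is allowed.

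**Assumption 2.** The admissible inputs are the measurable, locally bounded functions with values in a closed convex set $\Omega$ that has an interior point $u^0$.

Let $\mathcal N_i$ consist of node $i$ and its neighbors. An observer is a finite-dimensional system
$$\dot z_i\in f_i(t,\zeta_i,u_i),\qquad \hat x_i=h_i(t,z_i,y_i),\qquad \zeta_i=\operatorname{col}_{j\in\mathcal N_i}(z_j,y_j).\tag{2}$$
The map $h_i$ is continuous. The map $f_i$ is locally bounded and possibly set-valued. It is defined for all $u_i$ and for $(t,\zeta_i)$ in a relatively open subset $O_i$ of $\{t\ge0\}$ that contains all points with $t=0$. As in [1], messages enter only through the dynamics.

**Definition 1.** System (2) is a *UIO* if, for all initial states and admissible inputs, every solution on an interval $[0,T]$, $T\ge0$, extends to $[0,\infty)$, and every solution on $[0,\infty)$ satisfies $\hat x_i-x\to0$ for all $i$.

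**Definition 2.** A UIO is *regular* if every $O_i$ is the whole half-space, so that there are no barriers. It is *robust* if there is a function $\varrho$, with $\varrho(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds for all initial states and admissible inputs. When $y$ is replaced by $y+\nu$, with $\nu$ locally Lipschitz and $|\nu|\le\epsilon$, all solutions extend to $[0,\infty)$ and $\limsup|\hat x_i-x|\le\varrho(\epsilon)$ for all $i$.

Linear and sliding mode observers have no barriers, whereas funnel observers do.

**Problem 1.** Determine the sets $\Omega$ for which (1) has a UIO, a regular UIO, or a robust UIO.

The plant is *jointly strongly detectable* if
$$\mathcal P(\lambda)=\begin{bmatrix}\lambda I-A&-B\\C&0\\0&D\end{bmatrix}\quad\text{has full column rank whenever }\operatorname{Re}\lambda\ge0.\tag{SD}$$
The three answers involve the nested sets
$$\mathscr K:=\Omega_\infty\cap\operatorname{Ker}D\ \subseteq\ \mathscr K-\mathscr K\ \subseteq\ \mathscr G\cap\operatorname{Ker}D.$$

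## IV. Unknown Input Observer

### A. Necessity of Strong Detectability

The classical argument uses an exponentially growing input, which need not lie in $\Omega$. We therefore give a proof with small perturbations of $u^0$.

**Lemma 2.** If a UIO exists, then (SD) holds.

*Proof.* Suppose $\mathcal P(\lambda)\operatorname{col}(x_0,v_0)=0$ with $\operatorname{Re}\lambda\ge0$ and $(x_0,v_0)\ne0$. Since $B$ is injective, $x_0\ne0$, and we may assume $\operatorname{Re}x_0\ne0$. Fix a trajectory with $u=u^0$ and a small $\epsilon>0$.

If $\operatorname{Re}\lambda=0$, adding $\epsilon\operatorname{Re}(e^{\lambda t}(x_0,v_0))$ gives an admissible trajectory with the same data. No estimate converges to both.

If $\operatorname{Re}\lambda>0$, choose $T$ such that $e^{\lambda T}$ is real and at least $3$. For each $j\ge1$, add the trajectory that equals
$$\epsilon\sigma_j\operatorname{Re}\big(e^{\lambda(t-jT)}(x_0,v_0)\big),\qquad \sigma_j=\pm1,$$
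up to time $jT$ and has zero input afterwards. The sum converges, and its input is admissible for small $\epsilon$. The data on $[0,jT]$ depend only on $\sigma_1,\dots,\sigma_{j-1}$. Moreover,
$$x(jT)=\bar x_j+\epsilon(\sigma_j+\vartheta_j)\operatorname{Re}x_0,\qquad|\vartheta_j|\le\tfrac12,$$
where $\bar x_j$ depends only on those same signs. Recursively extend the observer solution to time $jT$, then choose $\sigma_j$ so that $\sigma_j(\bar x_j-\hat x_1(jT))^\top\operatorname{Re}x_0\ge0$. The error at every time $jT$ is then at least $\epsilon|\operatorname{Re}x_0|/2$. ∎

### B. Differentiation with a Measured Pace

We say that a continuous signal $g$ is *paced by* $k\ge0$ if, for all sufficiently large $\tau$ and all $t\ge\tau$,
$$|g(t)-g(\tau)|\le\int_\tau^tk+\omega(\tau),\qquad\text{where }\omega(\tau)\to0.\tag{3}$$
This property survives adding a vanishing signal to $g$. It also survives replacing $k$ by any $k'$ with $k\preceq k'$.

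We need a differentiator that tolerates arbitrarily abrupt increases of its gain. Least squares has this property. Fix $M\ge1$, let $\pi(t)=\operatorname{col}(1,t,\dots,t^M/M!)$, and consider
$$\begin{gathered}\dot\beta=k^4,\qquad\dot S=e^\beta\pi\pi^\top,\qquad\dot b=e^\beta\pi\phi,\\ \hat a=(I+S^\top S)^{-1}S^\top b,\qquad \hat g=\text{last entry of }\hat a.\end{gathered}\tag{4}$$

**Lemma 3.** Let $k\ge0$ be continuous. Suppose that, for large $t$, it is nondecreasing and satisfies $k(t)\ge t$. If $\phi\in C^M$ and $g=\phi^{(M)}$ is paced by $k$, then $\hat g-g\to0$ from every initial state of (4).

*Proof.* *Step 1: least squares is an average.* Put $\mu=e^\beta$, which is nondecreasing. At a fixed time $t>0$, define
$$S_0=\int_0^t\mu\pi\pi^\top,\qquad a(f)=S_0^{-1}\int_0^t\mu\pi f.$$
Thus $a(f)^\top\pi$ is the orthogonal projection of $f$ onto the polynomials of degree at most $M$ in $L^2([0,t],\mu)$.

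For $\xi\in[0,t]^{M+1}$, let $W(\xi)$ have rows $\pi(\xi_j)^\top$, and let $a(f;\xi)$ be the coefficient vector of the polynomial interpolating $f$ at $\xi$. Cramer's rule and the integral Cauchy–Binet formula give
$$a(f)=\frac{\int a(f;\xi)\,(\det W(\xi))^2\prod_j\mu(\xi_j)\,d\xi}{\int(\det W(\xi))^2\prod_j\mu(\xi_j)\,d\xi}.\tag{5}$$
By Rolle's theorem, the last entry of $a(f;\xi)$ is a value of $f^{(M)}$. So the last entry of $a(f)$ lies between the minimum and maximum of $f^{(M)}$ on $[0,t]$.

*Step 2: a recent window of nearly constant gain.* For large integers $\ell$, let $t_\ell$ be the first time at which $k=\ell$. Then $t_\ell\le\ell$ and $t_\ell\to\infty$. Call a time *settled* if it belongs to $[t_\ell+\ell^{-3},t_{\ell+1}]$ for some $\ell$. The settled times form a closed set, which is unbounded because $\sum\ell^{-3}<\infty$.

For large $t$, let $t'$ be the last settled time not exceeding $t$, let $\ell$ be its index, and put $\tau=t'-\ell^{-3}$. Both $\ell$ and $\tau$ tend to infinity with $t$. The interval $(t',t]$ is covered by the intervals $[t_j,t_{j+1}]$ with $j>\ell$, and meets the $j$th in length at most $j^{-3}$. Hence
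$$t\le\ell+2,\qquad\int_\tau^tk\le\sum_{j\ge\ell}(j+1)j^{-3}\to0.$$
By (3), the oscillation of $g$ on $[\tau,t]$ tends to zero, and $\max_{[0,t]}|g|=O(\ell^2)$. Consequently $\phi,\dots,\phi^{(M)}$ are bounded by $\ell^c$ on $[0,t]$.

On $J=[t'-\ell^{-3}/2,t']$ we have $\mu\ge e^{\ell/2}\mu(\tau)$. Rescaling $J$ to $[0,1]$ shows that $|a|^2\le\ell^c\int_J(a^\top\pi)^2$ for all $a$. Therefore
$$a^\top S_0a\ge\mu(\tau)\,e^{\ell/2}\ell^{-c}|a|^2.\tag{6}$$

*Step 3: convergence of the fit.* Write $\phi=\phi_1+\phi_2$, where $\phi_1$ equals $\phi$ on $[\tau,t]$ and equals the degree $M$ Taylor polynomial of $\phi$ at $\tau$ on $[0,\tau]$. By Step 1, the last entry of $a(\phi_1)$ is $g(t)+o(1)$.

The function $\phi_2$ vanishes on $[\tau,t]$ and is bounded by $\ell^c$. Since projection does not increase the norm,
$$a(\phi_2)^\top S_0\,a(\phi_2)\le\int_0^\tau\mu\phi_2^2\le\mu(\tau)\ell^c.$$
By (6), $a(\phi_2)\to0$. Thus the last entry of $a(\phi)$ is $g(t)+o(1)$.

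*Step 4: initial state and regularization.* Newton's interpolation formula and (5) give $|a(\phi)|\le\ell^c$. Since $S=S_0+S(0)$ and $b=Sa(\phi)+b(0)-S(0)a(\phi)$,
$$|\hat a-a(\phi)|\le\frac{c(1+|a(\phi)|)}{\sigma_{\min}(S)}.$$
The right side tends to zero by (6). ∎

We now place (4) in the network. Under (SD), the Smith form of $\mathcal P$ gives a Hurwitz polynomial $d$ and a polynomial matrix $Z$ with $Z\mathcal P=dI$. Hence, in the sense of distributions,
$$d(\partial)x=\sum_jZ_j(\partial)w_j\tag{7}$$
for some polynomial matrices $Z_j$.

Take $M=N+\max_j\deg Z_j$. For each pair $(i,j)$, pass $w_j$ through $M$ integrators along a shortest path from $j$ to $i$. Place one integrator at each node before $i$ and the rest at $i$. The output $\psi_{ij}$ satisfies $\psi_{ij}^{(M)}=w_j$, and its derivatives up to order $\deg Z_j$ are states of node $i$.

Given locally bounded signals $L_i\ge0$, each generated at its own node, node $i$ runs
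$$\begin{gathered}d(\partial)\phi_i=\sum_jZ_j(\partial)\psi_{ij},\qquad \dot r_{i,0}=1+L_i^2,\\ \dot r_{i,l}=1+\Big(\sum_{j\in\mathcal N_i}r_{j,l-1}^2\Big)^2,\quad l=1,\dots,N-1.\end{gathered}\tag{8}$$
It applies (4) to each component of $\phi_i$, with $k=k_i:=r_{i,N-1}^2$ and common $\beta,S$. Call the result $\hat g_i\in\mathbb R^n$. These equations form a cascade with no finite escape time.

**Proposition 1.** Assume (SD), and let $K$ be any matrix with $n$ columns. If $Kx$ is paced by $\sum_jL_j$, then $K(\hat g_i-x)\to0$ for all $i$.

*Proof.* By (7) and (8), $d(\partial)(\phi_i^{(M)}-x)=0$. So $\phi_i\in C^M$ and $\phi_i^{(M)}-x\to0$.

If $f\ge0$ and $\dot r=1+f^2$, then eventually $r\ge1$, and from then on
$$f\le r^2+f^2/r^2\le r^2+\dot r/r^2.$$
The last term is integrable, so $f\preceq r^2$. By induction on $l$, the sum of $L_j$ over the nodes within distance $l$ of $i$ is $\preceq r_{i,l}^2$. Thus $K\phi_i^{(M)}$ is paced by $k_i$.

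Since $\dot r_{i,N-1}\ge1$, the gain $k_i$ satisfies the hypotheses of Lemma 3. The output of (4) is linear in $(\phi,b(0))$, so the lemma applies to each row of $K\phi_i$. ∎

### C. The Cone Condition

It remains to obtain a pace from the measurements. Node $i$ computes
$$\dot\eta_i=1+|w_i|^2,\qquad R_i=e^{t^2}(1+|y_i|^2+\eta_i^2),\tag{9}$$
$$\dot p_i=\frac{y_i-p_i}{1-t^2|y_i-p_i|^2},\qquad L_i=R_i(1+|u_i|^2+|\dot p_i|^2).\tag{10}$$
The first equation in (10) is a funnel tracker on the domain $t|y_i-p_i|<1$. Its solutions are global. Indeed, on a bounded time interval $\dot y_i$ is bounded, and hence so is $y_i-p_i$. The function $v=t^2|y_i-p_i|^2$ then satisfies $v(0)=0$ and $\dot v\le c-2v/(1-v)$, so it stays away from $1$.

Call a signal *moderate* if its norm is at most
$$ce^{ct}\Big(1+|y(t)|+\int_0^t(|y|+|Du|)\Big),$$
where $c$ may depend on the trajectory. We use three elementary facts.

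- Moderate signals are $o(R)$, where $R=\sum_iR_i$.
- Proper rational filters preserve moderate signals, and strictly proper ones produce moderate derivatives.
- By Gronwall's inequality, a continuous $f\ge0$ is moderate if it is bounded by a moderate signal plus $c\int_0^te^{c(t-\tau)}f(\tau)\,d\tau$.

Call $f$ *output-dominated* if there is a moderate $\chi\ge0$ such that
$$|f(t)-f(\tau)|\le c|y(t)-y(\tau)|+\int_\tau^t(\chi+c|Du|),\qquad t\ge\tau\ge0.\tag{11}$$
The funnel gives $|y_i(t)-y_i(\tau)|\le\int_\tau^t|\dot p_i|+2/\tau$. Since $\chi=o(R)$ and $R_i\to\infty$, every output-dominated signal is paced by the sum of the signals $L_i$ in (10).

**Theorem 1.** Under Assumptions 1 and 2, a UIO exists if and only if (SD) holds and
$$B\mathscr K\cap\operatorname{Ker}C=0.\tag{12}$$
In that case (4) and (8)–(10), with $\hat x_i=\hat g_i$, form a UIO. This observer does not depend on $\Omega$.

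*Proof.* (Sufficiency) Condition (12) says that $\Omega_\infty\cap\operatorname{Ker}\operatorname{col}(CB,D)=0$. Put $U=\int_\tau^tu$. By convexity, $U/(t-\tau)\in\Omega$, so Lemma 1(i) gives
$$|U|\le c\,(t-\tau+|CBU|+|DU|).$$
Since $BU=x(t)-x(\tau)-\int_\tau^tAx$, it follows that
$$|x(t)-x(\tau)|+|U|\le c|y(t)-y(\tau)|+c\int_\tau^t(1+|x|+|Du|).\tag{13}$$
With $\tau=0$, Gronwall's inequality shows that $x$ and $\int_0^tu$ are moderate. Then (13) shows that $x$ is output-dominated. Proposition 1 with $K=I$ gives convergence.

(Necessity) Lemma 2 gives (SD). Suppose that $0\ne v\in\mathscr K$ and $CBv=0$. Continue any solution on $[0,T]$ with the admissible pulse $u=u^0+v/\delta$ on $[T,T+\delta]$. During the pulse $Du=Du^0$, and, as $\delta\to0$,
$$x(t)=x(T)+\frac{t-T}{\delta}Bv+O(\delta).\tag{14}$$
So $y$ changes by $O(\delta)$. The sets $O_j$ are open and the maps $f_j$ are locally bounded, so all $z_j$ change by $O(\delta)$. Hence $\hat x_1$ changes by $o(1)$, while $x$ changes by $Bv+o(1)$.

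For small $\delta$, the error at $T$ or at $T+\delta$ is therefore at least $|Bv|/3$. Apply $u^0$ for one time unit and repeat. The resulting input is locally bounded, and the error does not converge. ∎

Gordan's theorem of the alternative now gives the following.

**Corollary 1.** Let $D=0$ and let $\Omega$ be the nonnegative orthant. On a connected graph, a UIO exists if and only if (SD) holds and some linear combination of the rows of $CB$ has only positive entries.

Thus $\operatorname{rank}CB=1$ can suffice for any number of unbounded unknown inputs.

### D. Regular UIO Design

**Theorem 2.** Under Assumptions 1 and 2, a regular UIO exists if and only if (SD) holds and
$$B(\mathscr K-\mathscr K)\cap\operatorname{Ker}C_i=0\qquad\text{for every }i.\tag{15}$$
In that case all $f_i$ and $h_i$ can be chosen smooth.

*Proof.* (Sufficiency) Choose $P$ with $\operatorname{Ker}P=B(\mathscr K-\mathscr K)$. By (15), there are $E_i,F_i$ with $E_iP+F_iC_i=I$. Condition (15) implies (12), so $x$ and $\int_0^tu$ are moderate by (13).

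Put $\theta(t)=\int_0^t\rho(u)$. By Lemma 1(ii), $\theta$ is moderate, so eventually $\theta\le R$. Lemma 1(iii) with $Q=PB$ then gives, for almost all large $t$,
$$|P\dot x|\le R+e^{-\theta}\dot\theta+\Gamma(R)(1+|Du|).$$
The middle term is integrable, and $\Gamma(R)\le\max_i\Gamma(NR_i)$. Hence $|P\dot x|\preceq\sum_iL_i$ for
$$L_i=1+R_i+\Gamma(NR_i)^2+|u_i|^2.$$
Use these signals in place of (10), and set $\hat x_i=E_iP\hat g_i+F_iy_i$. All equations are now smooth and globally defined. By Proposition 1, $\hat x_i-x=E_iP(\hat g_i-x)\to0$.

(Necessity) Lemma 2 gives (SD). If (15) fails at node $i$, there are distinct $v,v'\in\mathscr K$ with $C_iBv=C_iBv'$. Continue a solution on $[0,T]$ with either $u^0+v/\delta$ or $u^0+v'/\delta$ for time $\delta$.

By (14), $y$ stays in a compact set independent of $\delta$. Regularity then implies that all $z_j$ change by $O(\delta)$. For both pulses,
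$$\hat x_i(T+\delta)\to h_i\big(T,z_i(T),y_i(T)+C_iBv\big).$$
The two final plant states differ by $B(v-v')+o(1)$. So one of the pulses produces an error of at least $|B(v-v')|/3$. Repeat as in Theorem 1. ∎

The alternative assumed in [1] implies (15). If some node has bounded unknown inputs, then $\mathscr K=0$. Otherwise every node satisfies its rank condition. Theorem 2 also shows that neither assumption is needed when $\operatorname{Ker}D=0$, as happens when each input is known somewhere in the network.

### E. Robust UIO Design

We use two published results.

First, a strongly detectable plant satisfying the rank condition has a linear UIO whose state matrix and error dynamics are Hurwitz [1]–[3].

Second, suppose $|\phi^{(M+1)}|$ has a known bound and $\phi$ is measured with error at most $\epsilon$. From any initial state, Levant's differentiator estimates $\phi^{(j)}$, $0\le j\le M$, with ultimate error at most $c\,\epsilon^{(M+1-j)/(M+1)}$ [4].

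**Theorem 3.** Under Assumptions 1 and 2, a robust UIO exists if and only if (SD) holds and
$$B(\mathscr G\cap\operatorname{Ker}D)\cap\operatorname{Ker}C=0.\tag{16}$$

*Proof.* (Sufficiency) Add local filters $\dot\xi_i=-\xi_i+u_i$. Consider the augmented plant with state $\tilde x=\operatorname{col}(x,\xi)$, output $\tilde y=\operatorname{col}(y,\xi)$ and no known input. It is strongly detectable. Its first Markov parameter $\operatorname{col}(CB,D)$ is injective on $\mathscr G$ by (16). So it has a linear UIO for inputs in $\mathscr G$. Let $\check x$ be its estimate.

By Lemma 1(iv), $u$ is the sum of a $\mathscr G$-valued signal and a signal with a known bound. Only the latter drives the Hurwitz error dynamics. Without noise, $e=\tilde x-\check x$ and $\dot e$ therefore have known ultimate bounds.

Apply (7) to the augmented plant. For large $M$, it yields a stable proper filter of $\tilde y$ whose output $\phi$ satisfies
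$$(\partial+1)^M\phi=e+\text{decaying exponential terms}.$$
Thus $\phi^{(M+1)}$ has a known ultimate bound. Apply Levant's differentiator to $\phi$, and add the resulting estimate of $(\partial+1)^M\phi$ to $\check x$.

A perturbation of $\tilde y$ with ultimate bound $\epsilon$ perturbs $\phi$ and $\check x$ ultimately by $O(\epsilon)$. The ultimate estimation error is then $O(\epsilon+\epsilon^{1/(M+1)})$.

Finally, forward the measured $\tilde y$ to every node by chains of funnel trackers as in (10). This adds an error $O(1/t)$. Each node runs the observer just described.

(Necessity) Lemma 2 gives (SD). Suppose $0\ne v\in\mathscr G\cap\operatorname{Ker}D$ and $CBv=0$. By Lemma 1(iv), for each $\delta>0$ there is a point $\bar u$ with $\bar u\pm v/\delta\in\Omega$.

The inputs $\bar u$ and $\bar u+\delta^{-1}v\cos(t/\delta)$ are admissible and have the same known part. For small $\delta$ and suitable initial states, their state trajectories differ by
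$$\delta^{-1}\operatorname{Re}\big((\mathrm i\delta^{-1}I-A)^{-1}Bv\,e^{\mathrm it/\delta}\big)=Bv\sin(t/\delta)+O(\delta),$$
uniformly in $t$. The exact output of the second trajectory is thus the output of the first with noise $O(\delta)$. The estimate converges to the second state, so $\varrho(c\delta)\ge|Bv|-O(\delta)$. This contradicts robustness. ∎

When (12) holds and (16) fails, the lack of a uniform noise bound is therefore shared by every UIO.

### F. Partial State Estimation

Call $Kx$ *estimable* if some system (2) satisfies Definition 1 with $Kx$ in place of $x$. Put $\Phi(s)=(sI-A)^{-1}B$.

**Theorem 4.** Let Assumptions 1 and 2 and (SD) hold, and let $\Omega$ be a polyhedron. Then $Kx$ is estimable if and only if there are $c,s_0$ such that
$$|K\Phi(s)v|\le c\,|C\Phi(s)v|\qquad\text{for all }v\in\mathscr K\text{ and all real }s\ge s_0.\tag{17}$$
In that case the observer of Theorem 1 satisfies $K(\hat g_i-x)\to0$ for all $i$.

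*Proof.* Write $\mathscr K=\{V\alpha:\alpha\ge0\}$ and $G=C\Phi V$. Order the field $\mathbb R(s)$ by the sign at large real $s$. Linear programming duality holds over this ordered field [18].

For a row $\kappa$ of $K$ or of $-K$, put $\gamma=\kappa\Phi V$. Maximize $\gamma\alpha$ subject to $\alpha\ge0$ and $-\mathbf 1\le G\alpha\le\mathbf 1$. The dual problem minimizes $\|X\|_1$ subject to $XG\ge\gamma$. One of two cases occurs.

(a) Some feasible $\alpha(s)$ has $\gamma\alpha\to+\infty$. Rescaling gives a rational $v(s)$, lying in $\mathscr K$ for large $s$, with $\kappa\Phi v=1$ and $C\Phi v\to0$.

(b) The optimum is a proper rational function. Then some proper row $X$ satisfies $XG\ge\gamma$.

Case (a) for any row violates (17). Case (b) for all rows implies (17).

(Sufficiency) Assume (17) and fix a row $\kappa$ of $K$. There are proper rows $X_\pm$ such that $\Lambda^\pm:=X_\pm G\mp\gamma\ge0$. Put
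$$\Lambda=\Lambda^++\Lambda^-=(X_++X_-)G.$$
Each nonzero entry has the form $\Lambda_j=\lambda_js^{-q_j}(1+O(1/s))$, with $\lambda_j>0$ and $q_j\ge1$. Since $0\le\Lambda_j^+\le\Lambda_j$, the function $s^{q_j}\Lambda_j^+$ is proper, and $\Lambda_j^+=0$ whenever $\Lambda_j=0$. The sums below range over the nonzero entries.

Hoffman's error bound [17] gives $\operatorname{dist}(u,\mathscr K)\le c(1+|Du|)$ on $\Omega$. As $\mathscr K$ is a finite union of simplicial cones generated by columns of $V$, we can write
$$u=V\alpha(t)+u',\qquad |u'|\le c(1+|Du|),$$
with $\alpha\ge0$ measurable and locally bounded. Let $x'$ be the response to $x(0)$ and $u'$. Both $x'$ and $y'=y-Cx'$ are moderate and output-dominated, and $y'$ is the zero-state response of $G$ to $\alpha$.

Let $\theta_j$ be the $q_j$-fold integral of $\alpha_j$ from zero. It is nonnegative and nondecreasing. With rational functions acting as zero-state filters,
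$$\theta:=\sum_j\lambda_j\theta_j=(X_++X_-)y'-\sum_j(s^{q_j}\Lambda_j-\lambda_j)\theta_j.$$
The filters in the last sum are strictly proper, and $0\le\theta_j\le\theta/\lambda_j$. Gronwall's inequality shows that $\theta$ is moderate, and the same identity then shows that it is output-dominated. By monotonicity, each $\theta_j$ has both properties. Finally,
$$\kappa x=\kappa x'+X_+y'-\sum_j(s^{q_j}\Lambda_j^+)\theta_j.$$
All these filters are proper, so $\kappa x$ is output-dominated. Proposition 1 applies.

(Necessity) If (17) fails, case (a) holds for some row $\kappa$. Put $\xi=\Phi(s)v(s)$ and $\delta=s^{-1/2}$. Continue any solution on $[0,T]$ with
$$u=u^0+v(s)e^{s(t-T-\delta)},\qquad T\le t\le T+\delta.$$
The second term adds
$$\xi e^{s(t-T-\delta)}-e^{A(t-T)}\xi e^{-\sqrt s}$$
to the state. Since $\xi$ is rational in $s$, we have $\xi e^{-\sqrt s}\to0$. As $s\to\infty$, the output therefore changes by $o(1)$ uniformly, $Du$ remains $Du^0$, and $\kappa x$ changes by $1+o(1)$. The pulse argument of Theorem 1 shows that $Kx$ is not estimable. ∎

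## V. Examples

### A. Centralized UIO

Let $\ddot q=u\in\mathbb R^2$, $y=\operatorname{col}(q_1,q_2,\dot q_1)$ and $D=0$. In this subsection and the next, $u_j$ denotes the $j$th component of $u$. Condition (SD) holds. The rank condition fails, since $\operatorname{Ker}CB$ is the $u_2$-axis. Theorems 1–3 give the following.

| $\Omega$ | $\mathscr K$ | $\mathscr G$ | UIO | Regular UIO | Robust UIO |
|---|---|---|---|---|---|
| $\lvert u_2\rvert\le1$ | $u_1$-axis | $u_1$-axis | yes | yes | yes |
| $u_2^2\le u_1$ | nonnegative $u_1$-axis | $\mathbb R^2$ | yes | yes | no |
| $\lvert u_2\rvert\le u_1$ | $\Omega$ | $\mathbb R^2$ | yes | no | no |
| $u_2\ge0$ | $\Omega$ | $\mathbb R^2$ | no | no | no |

The three conditions thus differ already for one node. In the second row a smooth observer exists, although the rank condition fails and every nonzero linear function of $u$ is unbounded on $\Omega$.

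### B. Distributed UIO

Let $\ddot q_j=u_j\ge0$ for $j=1,\dots,N$, with $N\ge2$ and all inputs unknown. Node $j$ measures $q_j$, and node 1 also measures $\sum_j\dot q_j$. The inputs have no upper bound, and the rank condition fails both at every node and jointly. The hypotheses of [1] and [8]–[10] therefore do not hold. Corollary 1 nevertheless gives a UIO on every connected graph.

Now replace the dynamics by $\dddot q_j=u_j\ge0$ and keep the outputs. Then $CB=0$, and $|C\Phi(s)v|$ is of order $s^{-2}\sum_jv_j$ for $v\ge0$. By Theorem 4, all velocities are estimable, and no nonzero combination of accelerations is. Without the sign constraint, the only estimable combinations of velocities are multiples of their sum.

## VI. Conclusion

For closed convex input sets with nonempty interior and connected networks, the existence of a UIO is decided by joint strong detectability and by the recession directions that no node knows. Forbidding barriers replaces this cone by its span and makes the condition local. Requiring a uniform noise bound replaces it by the unknown recession directions of $\Omega-\Omega$. Nonconvex input sets, partial estimation for nonpolyhedral sets, and networks that exchange only state estimates are not settled here.
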